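# Exact Markovian sampling in a fixed polynomial number of steps: a conditional dichotomy for spin systems and constraint languages with rational weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mallows model through Cayley metric can be sampled exactly by a Markov chain that stops after a number of steps fixed in advance. We determine which models built from a fixed finite set of nonnegative rational local weights have this property. We allow polynomially many steps, auxiliary states, and any rational transition probabilities computable in polynomial time. Assuming that the counting hierarchy does not collapse, such a chain exists if and only if the normalizing constant is computable in polynomial time. For a spin system, this means that any two rows of the interaction matrix are proportional or have disjoint supports. No external fields, pinned spins or adjustable weights are assumed. In particular, under the same assumption, the Potts model has no such chain on graphs of maximum degree three, for any positive rational edge weight other than 1. The proof reads the reciprocal of the normalizing constant $p$-adically and uses expansion in a group of transfer matrices.

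## 1 The results we start from

This section defines the sampling methods we study and quotes four known theorems.

Using the G method, Păun (2017) constructed $n-1$ explicit stochastic matrices whose product has all its rows equal to the Mallows distribution through Cayley metric on $\mathbb S_n$. He then read the normalizing constant off this product. We use the second step to find the limits of the first. The main results are Theorems 4.1 and 4.2.

Write $\langle q\rangle=\{1,\dots,q\}$. A prime sign on a vector or matrix denotes the transpose.

**Definition 1.1.** A *language* $L$ is a finite set of functions $\langle q\rangle^r\to\mathbb Q_{\ge0}$, of any arities $r$. An *instance* $I$ consists of variables with values in $\langle q\rangle$ and a list of constraints, each applying a function of $L$ to a tuple of variables. The weight $w_I(\sigma)$ of an assignment $\sigma$ is the product of the constraints. Set
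$$Z(I)=\sum_\sigma w_I(\sigma),\qquad \pi_I=w_I/Z(I)\quad\text{if }Z(I)>0 .$$
A *spin system* is a language consisting of one symmetric matrix $A$. Its instances are graphs $G$, and we write $Z_A(G)$.

**Definition 1.2.** A nonnegative matrix is *block-rank-one* if any two of its rows are proportional or have disjoint supports. A language is *balanced* if the matrix $M(x,y)=\sum_z w_I(x,y,z)$ is block-rank-one for every instance $I$ and every division of its variables into lists $x,y,z$ with $x,y$ nonempty.

**Definition 1.3.** A *fast exact Markovian method* assigns to each instance $I$ with $Z(I)>0$ stochastic matrices $P_1,\dots,P_T$ on $\{0,1\}^T$, where $T$ is a polynomial in the size of $I$. Two conditions are required.

- The entry $(P_t)_{xy}$ is rational and is computable in polynomial time from $(I,t,x,y)$.
- For the chain started at the zero word, a polynomial-time function of $I$ and the state at time $T$ has distribution exactly $\pi_I$.

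No reversibility, invariance or locality is required. The definition covers every algorithm that runs in worst-case polynomial time and tosses coins whose rational biases it computes itself.

We write PH for the polynomial hierarchy and $\mathrm{CH}=\mathrm{PP}\cup\mathrm{PP}^{\mathrm{PP}}\cup\cdots$ for the counting hierarchy (Wagner (1986)). Hardness refers to polynomial-time Turing reductions.

**Theorem 1.4 (Cai, Chen and Lu (2016)).** *If $L$ is balanced, then $Z$ is computable in polynomial time. Otherwise it is #P-hard.*

**Theorem 1.5 (Bulatov and Grohe (2005); Govorov, Cai and Dyer (2023)).** *If a symmetric nonnegative rational matrix $A$ is not block-rank-one, then $Z_A$ is #P-hard on simple graphs of some bounded degree.*

**Theorem 1.6 (Toda (1991)).** $\mathrm{PP}^{\mathrm{PH}}\subseteq\mathrm P^{\#\mathrm P}$. *Hence, by binary search,* $\#\mathrm P^{\mathrm{PH}}\subseteq\mathrm{FP}^{\#\mathrm P}$.

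**Theorem 1.7.** *Let a finite set $X\subset GL_d(\mathbb Q)$ generate a group $\Lambda$ whose Zariski closure $\mathcal N$ is connected and semisimple. The following hold for all sufficiently large primes $p$.*

(i) (Matthews, Vaserstein and Weisfeiler (1984); Nori (1987).) *The closure of $\Lambda$ in $GL_d(\mathbb Z_p)$ contains the image of $\widetilde{\mathcal N}(\mathbb Z_p)$, where $\widetilde{\mathcal N}\to\mathcal N$ is the simply connected cover.*

(ii) (Salehi Golsefidy (2017, 2019).) *There is $\varepsilon>0$ such that, for every $k\geq 1$ and every subset $Y$ of $\Lambda \bmod p^k$ containing at most half of this group, some $x\in X$ satisfies $\#(Yx\setminus Y)\ge\varepsilon\,\#Y$.*

Part (i) is usually stated for simply connected groups. The form above follows because a subgroup of finite index in $\Lambda$ lifts to $\widetilde{\mathcal N}(\mathbb Q)$. Part (ii) is usually stated for $X\cup X^{-1}$, which is equivalent because $\#(Yx\setminus Y)=\#(Yx^{-1}\setminus Y)$.

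## 2 Reciprocals of normalizing constants

Here we extract an arithmetic consequence from an exact method and give a criterion for the collapse of CH.

Let $\mathcal E$ be the class of functions
$$f(x)=\sum_{y\in\{0,1\}^{t}}g(x,y),$$
where $t$ is polynomial in the length of $x$ and $g$ is a rational-valued function in $\mathrm{FP}^{\mathrm{PH}}$. This class contains the normalizing constants, also when some variables are pinned. It is closed under sums of exponentially many terms, products of polynomially many factors, and substitution of $\mathrm{FP}^{\mathrm{PH}}$ maps.

**Theorem 2.1.** *On a family of instances that has a fast exact Markovian method, $1/Z$ agrees with a function in $\mathcal E$.*

*Proof.* With an NP oracle, find the first $\sigma$ with $w_I(\sigma)>0$. Then $1/Z(I)=\pi_I(\sigma)/w_I(\sigma)$. The number $\pi_I(\sigma)$ is the sum of the probabilities of the trajectories that output $\sigma$. ∎

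Congruences between rational numbers modulo $p^k$ are understood in $\mathbb Z_p$. We write $[\,\cdot\,]$ for an indicator.

**Theorem 2.2.** *Let $p$ be a prime, and let $h$ be a #P-hard function whose values are words of polynomial length. Suppose that some $\delta\in\mathcal E$ is $p$-integral and satisfies*
$$\delta(x,\beta)\equiv[\,\beta=h(x)\,]\pmod p\qquad\text{for all }x,\beta .$$
*Then $\mathrm{CH}=\mathrm P^{\#\mathrm P}$.*

*Proof.* Let $Q\in\mathrm P^{\#\mathrm P}$. Decide $Q$ by a clocked machine with oracle $h$ that always makes the same number of queries on inputs of a given length. For each list of possible answers that leads to acceptance, multiply the values of $\delta$ on the query–answer pairs. Summing over these lists gives a $p$-integral function $\chi\in\mathcal E$ congruent modulo $p$ to the indicator of $Q$.

We now compute $N(x)=\#\{y\in\{0,1\}^t:(x,y)\in Q\}$, with $t$ polynomial. If $u\equiv0$ or $1 \pmod{p^k}$, then $3u^2-2u^3$ satisfies the same congruence modulo $p^{2k}$. Iterating $\lceil\log_2(t+1)\rceil$ times gives an integer polynomial of polynomial degree and bit length. Apply it to $\chi(x,y)$ and sum over $y$. We obtain
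$$N(x)\equiv\sum_z g(x,z)\pmod{p^{t+1}},\qquad g\in\mathrm{FP}^{\mathrm{PH}} .$$

Choose a polynomially bounded $M$ such that every $p^Mg(x,z)$ is $p$-integral. Replace each of these numbers by its least nonnegative residue modulo $p^{M+t+1}$. The sum of the residues is a $\#\mathrm P^{\mathrm{PH}}$ function. It determines $N(x)$, since $0\le N(x)\le2^t$. By Theorem 1.6, $N\in\mathrm{FP}^{\#\mathrm P}$.

Thus a PP machine with an oracle in $\mathrm P^{\#\mathrm P}$ decides a language in $\mathrm P^{\#\mathrm P}$. Induction on the levels of CH completes the proof. ∎

## 3 The ladders

To use Theorem 2.2, we must test a guess about a graph by dividing by the normalizing constant of a larger graph. We build such tests from an arbitrary fixed interaction.

Throughout this section, $A$ is a symmetric positive semidefinite rational matrix which is block diagonal, with all entries inside the blocks positive. Graphs may have parallel edges.

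Group the spins into *classes* of proportional rows, and identify each class $I$ with one of its members. There are positive rationals $a_i$ such that
$$A_{ij}=a_ia_jA_{IJ}\qquad(i\in I,\ j\in J).$$
Distinct classes satisfy $A_{IJ}^2<A_{II}A_{JJ}$. After scaling the diagonal to 1, large entrywise powers of $(A_{IJ})$ are therefore diagonally dominant. Fix $m\geq 1$ such that $E=\big((A_{IJ})^m\big)$ is positive definite. Let $\Omega$ be the set of ordered pairs of classes lying in the same block. A *block of $\Omega$* consists of the pairs coming from one block of $A$.

A *rung* is a connected graph $H$ with two distinct terminals. Let $B^H_{ij}$ be its normalizing constant when the terminals have spins $i,j$. This number is positive exactly when $i,j$ lie in the same block. We also allow the empty rung, which consists of two isolated terminals and has $B_{ij}=1$. Define positive diagonal matrices on $\mathbb Q^\Omega$ by
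$$D(I,J)=\sum_{i\in I,\,j\in J}(a_ia_j)^{2m},\qquad b_H(I,J)=\frac1{D(I,J)}\sum_{i\in I,\,j\in J}(a_ia_j)^{2m}B^H_{ij}.$$
For the empty rung, $b_H$ is the identity matrix $\mathrm{Id}$.

Restrict $E\otimes E$ to $\mathbb Q^\Omega$, whose elements are column vectors, and set
$$R=(E\otimes E)D,\qquad v=(E\otimes E)v_0,\qquad v_0(I,J)=\sum_{i\in I,\,j\in J}(a_ia_j)^mA_{ij},$$
$$(x,y)=x'Dy,\qquad \psi(g)=(v,gv).$$
The vector $v$ is positive. The entries of $R$ are positive within each block of $\Omega$ and zero elsewhere. Let $g^*$ denote the adjoint of $g$ for $(\cdot,\cdot)$. The matrices $R$ and $b_H$ are self-adjoint and positive definite.

The *ladder* with rungs $H_1,\dots,H_l$ has vertices $x_0,\dots,x_{l+1}$ and $y_0,\dots,y_{l+1}$. Consecutive $x$'s are joined by $m$ parallel edges, and so are consecutive $y$'s. Add the edges $x_0y_0$ and $x_{l+1}y_{l+1}$, and attach $H_t$ at $x_t,y_t$. Summing over the spins within each class gives
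$$Z_A(\text{ladder})=\psi\big(b_{H_1}\,Rb_{H_2}\cdots Rb_{H_l}\big).\tag{3.1}$$

Fix any family $\mathcal H$ of rungs. Let $\mathcal G$ be the Zariski closure of the group generated by $R$ and the $b_H$, $H\in\mathcal H$. Let $\mathcal N=[\mathcal G,\mathcal G]$, and let $\alpha:\mathcal G\to\mathcal G/\mathcal N$ be the quotient map.

**Theorem 3.1.** *The group $\mathcal G$ is connected and reductive, so $\mathcal N$ is connected and semisimple. For $g\in\mathcal G$ we have $g^*\in\mathcal G$ and $\alpha(g^*)=\alpha(g)$. Moreover, $R$ and finitely many matrices $Rb_H$, $H\in\mathcal H$, generate a monoid that is Zariski dense in $\mathcal G$.*

*Proof.* Each generator is diagonalizable with positive eigenvalues. Its real powers lie in the Zariski closure of its integer powers, so this closure is connected. Hence every set of generators generates a group with connected closure. A finite set that contains $R$ and maximizes the dimension of this closure therefore gives all of $\mathcal G$. The closure of a submonoid of an algebraic group is a group, which proves the last assertion.

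The generators are self-adjoint. So $\mathcal G$ is closed under $*$ and acts completely reducibly, which makes it reductive. Since $\mathcal G/\mathcal N$ is commutative, $g\mapsto\alpha(g^*)$ is a homomorphism. It agrees with $\alpha$ on the generators. ∎

Call these finitely many matrices *letters*, and their products *words*. By (3.1), $\psi(b_Hw)$ is the normalizing constant of a ladder for every word $w$. Also, $\psi(bw)>0$ for every positive diagonal $b$.

Consider the hypersurface $\{\psi=0\}$ in $\mathcal G$, over $\overline{\mathbb Q}$. Call an irreducible subvariety *dominant* if its image under $\alpha$ is dense. Let $\Delta$ be the union of the dominant components of this hypersurface, and set
$$U=\operatorname{span}\{gv:g\in\Delta\},$$
$$S=\{c\in\mathcal G(\mathbb Q):\ c\text{ is positive diagonal and }(cv,U)=0\}.$$
The set $\Delta$ is Galois invariant, so $U$ has a basis $u_1,\dots,u_s$ of integer vectors.

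Our tests will determine $b_H$ up to a factor in $S$. The next theorem shows that little is lost in this way.

**Theorem 3.2.** *$S$ is a group, and each of its elements is constant on every block of $\Omega$.*

*Proof.* For diagonal $c$ we have $(cv,gv)=\psi(cg)$. So the condition $(cv,U)=0$ says that $\psi$ vanishes on $c\Delta$. Translation preserves dimension and dominance. Hence the condition says that $c$ permutes the components of $\Delta$, and $S$ is a group.

Let $c\in S$. Its diagonal entries are positive, so we may replace it by a power and assume that it fixes every component of $\Delta$. The divisor of
$$\lambda(g)=\psi(cg)/\psi(g)$$
then has no dominant component. Thus $\lambda$ is regular and nowhere zero on $\alpha^{-1}(O)$, for some dense open set $O$.

The group $\mathcal N$ is generated by unipotent one-parameter subgroups, and a polynomial without zeros is constant. Therefore $\lambda$ is constant on each coset of $\mathcal N$ over $O$. By Theorem 3.1, $\lambda(g^*)=\lambda(g)$ there. Since $\psi(g^*)=\psi(g)$, we get
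$$\psi(cg)=\psi(cg^*)=\psi(gc).$$
By density and linearity, $\psi(cg)=\psi(gc)$ holds on the whole algebra spanned by $\mathcal G$.

Let $e_1,e_2$ be the spectral projections of $c$ for distinct eigenvalues $\mu_1,\mu_2$. They are polynomials in $c$. Taking $g=e_1Re_2$ gives
$$(\mu_1-\mu_2)\,(e_1v,Re_2v)=0 .$$
The vector $v$ is positive and $R$ is positive within blocks. So no block meets the supports of both $e_1$ and $e_2$. ∎

Words contain no inverses, and their images under $\alpha$ take only polynomially many values at a given length. We can nevertheless approximate efficiently inside suitable cosets of $\mathcal N$.

**Theorem 3.3.** *Let $h_1,\dots,h_s\in\mathcal N(\overline{\mathbb Q})$. There is a number field $F$ containing their entries with the following property. For every sufficiently large prime $p$ that splits completely in $F$, and every embedding $F\to\mathbb Q_p$, there are a subgroup $K\subseteq\mathcal N(\mathbb Z_p)$ and a word $\omega\equiv\mathrm{Id}\pmod p$ such that:*

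(i) *$K$ contains the $h_j$ and all elements of $\mathcal N(\mathbb Z_p)$ congruent to $\mathrm{Id}$ modulo $p$, and $\omega$ normalizes $K$;*

(ii) *for each $k\ge1$ there is $l$ such that every element of $K\omega^l$ is congruent modulo $p^k$ to a word of length $O(k)$.*

*Proof.* Let $W_r$ be the set of words that use each letter exactly $r$ times. Let $\Lambda_r\subseteq\mathcal N(\mathbb Q)$ be generated by the quotients $w_1w_2^{-1}$, $w_1,w_2\in W_r$. Appending a common suffix shows that these groups increase with $r$. It also shows that their union contains the commutator of any two words. The union is therefore dense in $\mathcal N$.

The identity components of the closures of the $\Lambda_r$ stabilize at a $\mathbb Q$-group $\mathcal N_0$, which is normal in $\mathcal N$. The images of the $\Lambda_r$ in $(\mathcal N/\mathcal N_0)(\mathbb Q)$ are finite. Their orders are bounded, by Minkowski's bound for finite groups of rational matrices. Their union is thus a finite dense subgroup of a connected group, so $\mathcal N_0=\mathcal N$.

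Fix $r$ such that $\Lambda_r$ is dense in $\mathcal N$, and fix $w_0\in W_r$. The set $X=W_rw_0^{-1}$ contains $\mathrm{Id}$ and generates $\Lambda_r$. Let $K$ be the $p$-adic closure of $\Lambda_r$.

Choose $F$ so that the $h_j$ lift to $\widetilde{\mathcal N}(F)$. For large $p$ these lifts are integral. The cover is étale, so for large $p$ every element congruent to $\mathrm{Id}$ also has an integral lift, by Hensel's lemma. Theorem 1.7(i) gives the inclusions in (i). Let $\omega$ be a positive power of $w_0$ congruent to $\mathrm{Id}$. Its commutator with any element of $K$ lies in $\mathcal N(\mathbb Z_p)$ and is congruent to $\mathrm{Id}$. Hence $\omega$ normalizes $K$.

The elements of $X\omega$ are words, and
$$(X\omega)^l=X_0X_1\cdots X_{l-1}\,\omega^l,\qquad X_t=\omega^tX\omega^{-t}.$$
Conjugation by $\omega$ is an automorphism of $K_k=K\bmod p^k$. By Theorem 1.7(ii), and since $\mathrm{Id}\in X_t$,
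$$\#(YX_t)\ge(1+\varepsilon)\#Y\qquad\text{whenever }Y\subseteq K_k,\ \#Y\le\tfrac12\#K_k .$$
As $\log\#K_k=O(k)$, there is $l_0=O(k)$ such that any product of $l_0$ consecutive sets $X_t$ covers more than half of $K_k$. The product of two such sets is all of $K_k$. Take $l=2l_0$. ∎

For a prime $p$, let $\mathcal C_n$ be the set of positive diagonal $b\in\mathcal G(\mathbb Q)$ with $b\equiv\mathrm{Id}\pmod p$ whose entries have numerators and denominators below $2^n$. The next theorem supplies the tests. It concerns exponentially many candidates but uses ladders of linear length.

**Theorem 3.4.** *There are arbitrarily large primes $p$ with the following property. For all $n\geq 1$ and $\beta\in\mathcal C_n$, there are words $w_1,\dots,w_s$ of length $O(n)$ and integer matrices $\eta_1,\dots,\eta_s$ of bit length $O(n)$ such that, for every $b\in\mathcal C_n$,*
$$\prod_{j=1}^s\Big(1-\frac{\psi(b\eta_j)}{\psi(bw_j)}\Big)\equiv[\,b\beta^{-1}\in S\,]\pmod p .\tag{3.2}$$
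*In particular, the left side is $p$-integral.*

*Proof.* *Step 1: fixed data.* By generic smoothness, $\alpha|_\Delta$ is smooth, hence open, on a dense open subset of $\Delta$. The images of words are dense in $\mathcal G/\mathcal N$. So the points of this subset lying over images of words are dense in $\Delta$. Among them choose algebraic points $g_1,\dots,g_s$ such that the $g_jv$ form a basis of $U$. Write $g_j=z_jh_j$, with $z_j$ a word and $h_j\in\mathcal N(\overline{\mathbb Q})$.

Writing $h_j^{-1}$ as a product of unipotents gives a polynomial curve $\gamma_j(t)$ in $\mathcal N$ with $\gamma_j(0)=\mathrm{Id}$ and $\gamma_j(1)=h_j^{-1}$. Let $d\ge1$ bound the degrees of these curves. Note that $\psi(g_j\gamma_j(1))=\psi(z_j)>0$.

Take a large prime $p$ that splits completely in a number field containing all these data and the field of Theorem 3.3. We may assume that the data are $p$-integral, that the letters and the $g_j$ are invertible over $\mathbb Z_p$, that the $\psi(z_j)$ are units, and that the $g_jv$ are independent modulo $p$. For large $p$, smoothness at $g_j$ persists modulo $p$. Hensel's lemma then gives:

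> (H) If $\xi\in\mathcal G(\mathbb Z_p)$ and $\xi\equiv g_j\pmod p$, then there is $\tau\in\Delta(\mathbb Z_p)$ with $\tau\equiv g_j\pmod p$ and $\alpha(\tau)=\alpha(\xi)$.

In the rest of the proof, $|\cdot|$ is the $p$-adic absolute value. Choose an integer $C$, independent of $n$, such that $d\,\#\mathcal C_n<p^{Cn}$ and every nonzero number $(b\beta^{-1}v,u_i)$, with $b,\beta\in\mathcal C_n$, has absolute value at least $p^{-Cn}$. This is possible because these numbers are rationals of bit length $O(n)$. Set
$$k=(sd+1)Cn+1,\qquad k_1=d(k+Cn)+1 .$$
Let $l$ be given by Theorem 3.3(ii) for the modulus $p^{k_1}$.

*Step 2: zeros that words can approach.* Apply (H) to $\xi=\beta g_j\omega^l$. We obtain $\tau_j=\xi\kappa\in\Delta$, where $\kappa\in\mathcal N(\mathbb Z_p)$ and $\kappa\equiv\mathrm{Id}$. By Theorem 3.3(i), for $t\in p\mathbb Z_p$,
$$\beta^{-1}\tau_j\gamma_j(t)=z_jh_j\omega^l\kappa\gamma_j(t)\in z_jK\omega^l.\tag{3.3}$$
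For $b\in\mathcal C_n$ set
$$f_{j,b}(t)=\psi\big(b\beta^{-1}\tau_j\gamma_j(t)\big)\in\mathbb Z_p[t].$$
This polynomial has degree at most $d$. It is nonzero modulo $p$, since $f_{j,b}(1)\equiv\psi(z_j)$.

*Step 3: avoiding accidental zeros.* The set $p^k\mathbb Z_p$ has $p^{Cn}$ classes modulo $p^{k+Cn}$. The polynomials $f_{j,b}$, $b\in\mathcal C_n$, have fewer roots than this in $\overline{\mathbb Q}_p$. Hence there is $t_j\in p^k\mathbb Z_p$ with $|t_j-\rho|\ge p^{-k-Cn}$ for every such root $\rho$. Then
$$\frac{|\rho|}{|t_j-\rho|}\le p^{Cn},\qquad \frac{|t_j-\rho|}{\max(1,|\rho|)}\ge p^{-k-Cn}.$$
Multiply over the roots of $f_{j,b}$. Since its largest coefficient has absolute value 1, we get
$$|f_{j,b}(0)|\le p^{dCn}|f_{j,b}(t_j)|,\qquad |f_{j,b}(t_j)|>p^{-k_1}.\tag{3.4}$$

By (3.3), there is a word $w_j$ of length $O(n)$ congruent to $\beta^{-1}\tau_j\gamma_j(t_j)$ modulo $p^{k_1}$. Let $\eta_j$ be the matrix of least nonnegative residues of $\beta^{-1}\tau_j$ modulo $p^{k_1}$. Put $Z_j=\psi(bw_j)$ and $Y_j=\psi(b\eta_j)$. By (3.4),
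$$|Z_j|=|f_{j,b}(t_j)|>p^{-k_1},\qquad |Z_j-Y_j|\le p^{-k},\qquad |1-Y_j/Z_j|\le p^{dCn}.$$

*Step 4: evaluation of the product.*

*Case 1.* $b\beta^{-1}\in S$. Then $f_{j,b}(0)=(b\beta^{-1}v,\tau_jv)=0$ for all $j$. So $|Y_j|\le p^{-k_1}<|Z_j|$, and every factor in (3.2) is congruent to 1.

*Case 2.* $b\beta^{-1}\notin S$. The $s$ vectors $\tau_jv$ lie in $U$ and are independent modulo $p$. Hence each $u_i$ is a $\mathbb Z_p$-linear combination of them. Some $(b\beta^{-1}v,u_i)$ is nonzero, so some $j$ has $|f_{j,b}(0)|\ge p^{-Cn}$. Since $|t_j|\le p^{-k}<p^{-Cn}$, we also have $|Z_j|\ge p^{-Cn}$. The $j$th factor in (3.2) therefore has absolute value at most $p^{-k+Cn}$. The whole product has absolute value at most
$$p^{-k+Cn+(s-1)dCn}<1 .\qquad∎$$

## 4 The dichotomy

We can now prove the main results, first for all languages and then, with degree bounds, for spin systems.

**Theorem 4.1.** *Let $L$ be a finite language with nonnegative rational weights.*

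(i) *If $L$ is balanced, it has a fast exact Markovian method, with one step per variable.*

(ii) *If $L$ is not balanced and has a fast exact Markovian method, then $\mathrm{CH}=\mathrm P^{\#\mathrm P}$.*

*Consequently, if $\mathrm{CH}\ne\mathrm P^{\#\mathrm P}$, then $L$ has such a method if and only if its normalizing constant is computable in polynomial time.*

*Proof.* (i) Add to $L$ the unary functions that pin a variable to a value. The language stays balanced. Indeed, remove the pins from an instance and move the pinned variables of the list $z$ to the list $x$. The original matrix is obtained from the new one by deleting rows and by replacing rows and columns with zeros. These operations preserve the block-rank-one property.

By Theorem 1.4, all conditional marginals are computable in polynomial time. Let $P_t$ resample variable $t$ from its conditional marginal given variables $1,\dots,t-1$, and do nothing if the condition has probability zero. Every row of the product of these matrices equals $\pi_I$.

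(ii) *Step 1: a matrix.* Some matrix $M$ as in Definition 1.2 has two nonproportional rows whose supports meet. Delete the zero rows of $M$, and let $A$ be a sufficiently high matrix power of $MM'$. Then $A$ has the form required in Section 3, and one of its blocks has rank at least 2. Call it the *hard block*.

For a graph $G$ without isolated vertices, replace each vertex by a copy of the list $x$. Replace each edge by the chain of copies of the instance that expresses $A$. This gives an instance of $L$ with normalizing constant $Z_A(G)$. Take for $\mathcal H$ the family of all rungs. By Theorem 2.1 and (3.1),
$$(H,w)\mapsto 1/\psi(b_Hw)\quad\text{belongs to }\mathcal E.\tag{4.1}$$

*Step 2: the rungs.* Take $p$ from Theorem 3.4, so large that the nonzero entries of $A$ and $D$, the $a_i$, and the block sizes are $p$-adic units. Let $\widehat A$ be the hard block raised entrywise to the power $p-1$. It is positive and has a nonzero principal minor of order 2. By Theorem 1.5, $Z_{\widehat A}$ is #P-hard on connected simple graphs of some bounded degree.

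Let $G$ be such a graph, with distinct vertices $x,y$. Form a rung $H=H(G,x,y)$ with terminals $x,y$ as follows. Attach at most $p-2$ leaves to $x$, so that the number of nonterminal vertices is divisible by $p-1$. Then replace every edge by $p-1$ parallel edges. By Fermat's theorem, $B^H_{ij}\equiv1\pmod p$ whenever $i,j$ lie in the same block. Thus $b_H\in\mathcal C_n$ for an explicit $n$ linear in the size of $H$.

Call $b,\beta\in\mathcal C_n$ *equivalent* if $b\beta^{-1}\in S$. By Theorem 3.2, this is an equivalence relation. Let $h(G,x,y)$ be the lexicographically first element of $\mathcal C_n$ equivalent to $b_H$. On inputs of any other form, let $h$ be the empty word.

*Step 3: $h$ is #P-hard.* By Theorem 3.2, $h(G,x,y)$ gives $b_H$ on the hard block up to a common positive factor. We have
$$B^H_{ij}=a_i^{\deg_H x}\,a_j^{\deg_H y}\,B^H_{IJ}\qquad(i\in I,\ j\in J).$$
So we recover $B^H$ on that block up to a common factor. The leaves contribute a known positive factor depending only on $i$. Dividing it out and normalizing gives the joint law of the spins $\sigma_x,\sigma_y$ for the system $\widehat A$ on $G$.

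The mean of $\widehat A_{\sigma_x\sigma_y}$ under this law is $Z_{\widehat A}(G+xy)/Z_{\widehat A}(G)$. To compute $Z_{\widehat A}$ on a connected graph, compute it directly on a spanning tree and then add the other edges one at a time. Hence $h$ is #P-hard.

*Step 4: the function $\delta$.* The group $\mathcal G$ is defined by finitely many fixed equations. Membership in $\mathcal C_n$ and equivalence are therefore decidable in polynomial time. So the assertion that given $w_j,\eta_j$ satisfy (3.2) for all $b\in\mathcal C_n$ is in coNP. By Theorem 3.4, the first such tuple within the stated size bounds exists, and it can be found from $(1^n,\beta)$ in $\mathrm{FP}^{\mathrm{PH}}$.

If $\beta\in\mathcal C_n$ is first in its equivalence class, let $\delta((G,x,y),\beta)$ be the left side of (3.2) for this tuple at $b=b_H$. Otherwise let it be 0. On inputs of any other form, let $\delta$ be the exact indicator of $\beta=h$.

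The numerators $\psi(b_H\eta_j)$ are rational linear combinations of the $B^H_{ij}$, so they belong to $\mathcal E$. Together with (4.1), this gives $\delta\in\mathcal E$. By (3.2), $\delta\equiv[\beta=h(G,x,y)]\pmod p$. Theorem 2.2 now gives $\mathrm{CH}=\mathrm P^{\#\mathrm P}$.

The last assertion follows from (i), (ii) and Theorem 1.4, since a polynomial-time algorithm for a #P-hard function would also collapse CH. ∎

**Theorem 4.2.** *Let $A_0$ be a symmetric nonnegative rational $q\times q$ matrix. If $A_0$ is block-rank-one, its spin system has a fast exact Markovian method. Suppose instead that it is not, and that $\mathrm{CH}\ne\mathrm P^{\#\mathrm P}$. Then:*

(i) *for some constant $d_0$, there is no such method on simple graphs of maximum degree at most $d_0$;*

(ii) *if $A_0$ is nonsingular, one can take $d_0=3$.*

*Proof.* Suppose $A_0$ is block-rank-one. On a connected graph, the spin of one vertex determines the rank-one block used by every edge. The weight then factorizes over the vertices. Conditional marginals are thus computable in polynomial time, and the chain in the proof of Theorem 4.1(i) applies.

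(i) Follow the proof of Theorem 4.1(ii) with $M=A_0$ and $A=A_0^{2q}$, after deleting zero rows and columns. Each edge becomes a path of length $2q$, so all resulting graphs are simple. There are finitely many letters, and the rungs $H(G,x,y)$ have bounded degree. Hence (4.1) is needed only for graphs of bounded degree.

(ii) Now $A$ is positive definite. Its classes are single spins, and we can take $m=1$. Let $\mathcal H$ consist of the rungs of maximum degree at most 3 whose terminals have degree 1. All ladders then have maximum degree at most 3. Only Steps 2 and 3 need changes.

Let $\circ$ denote the entrywise product, and let $J$ be the 0–1 matrix with support $\Omega$. The linear map
$$\Phi(X)=A(A\circ X)A$$
is invertible on matrices supported on $\Omega$. Take $p$ so large that $\Phi$ is invertible modulo $p$, and choose $N\ge1$ with $\widetilde A=\Phi^N(J)\equiv J\pmod p$.

The matrix $\widetilde A$ equals $B^{H_0}$ for a rung $H_0\in\mathcal H$. To build $H_0$, start with two isolated terminals. Then, $N$ times, join the terminals by an edge and attach a new pendant terminal to each of them. The matrix $\widetilde A$ is positive on the blocks, and it is positive definite by the Schur product theorem. Let $\widehat A$ be its restriction to the hard block.

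Suppose $G$ is connected and $G+xy$ has maximum degree at most 3. Attach an edge at $y$ and a path of length $r\in\langle p-1\rangle$ at $x$, and take their free ends as terminals. Choose $r$ so that the number of nonterminal vertices is divisible by $p-1$. Then replace every edge by $H_0$.

The resulting rung $H$ lies in $\mathcal H$ and has $b_H\equiv\mathrm{Id}\pmod p$. On the hard block, $B^H=\widehat A^{\,r}B\widehat A$, where $B$ is the matrix of normalizing constants of $G$ under $\widehat A$ with $x,y$ pinned. Since $\widehat A$ is invertible, we again recover the joint law of $\sigma_x,\sigma_y$.

It remains to see that $Z_{\widehat A}$ is #P-hard at maximum degree 3. We use the interpolation of Dyer and Greenhill (2000). In an arbitrary simple graph without isolated vertices, replace each vertex of degree $d$ by a path on $d$ vertices, each of which carries one original edge. Stretch each new edge to a path of length $t$, and call the normalizing constant $Z_t$. Diagonalizing $\widehat A$ gives
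$$Z_t=\sum_\mu c_\mu\mu^t ,$$
where $\mu$ runs over polynomially many positive products of eigenvalues. At $t=0$ this formula gives the normalizing constant of the original graph. The sequence satisfies a linear recurrence of polynomial order with nonzero constant term. Linear algebra therefore recovers $Z_0$ from polynomially many values with $t\ge1$. Theorem 1.5 finishes the proof. ∎

Five comments place these theorems in context.

First, Theorem 4.2(ii) applies to the Ising and Potts models with any positive rational edge weight $\theta\neq1$, however close to 1. It also applies to uniform independent sets and to uniform proper colorings with at least three colors. Several of these models have exact samplers with polynomial *expected* time at maximum degree 3. Examples are the antiferromagnetic two-spin systems in the uniqueness regime (Göbel, Liu, Manurangsi and Pappik (2024)). For them, unless CH collapses, the running time of perfect sampling in the sense of Propp and Wilson (1996) cannot be given a polynomial worst-case bound, even with rational biased coins.

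Second, place a ranking from $\mathbb S_n$, with $n\ge2$ fixed, at each vertex of a graph. Give each edge the weight $\theta^{C(\sigma,\tau)}$, where $C$ is the Cayley metric and $\theta>0$ is rational. On a tree, this model is sampled by choosing the root uniformly and applying Păun's method along each edge. For $\theta\ne1$, the matrix is positive and has a principal minor $1-\theta^2\neq0$. So, unless CH collapses, no fast exact method works on all graphs of bounded degree. The eigenvalues of the matrix are products of numbers $1+j\theta$ with $|j|<n$ (Jucys (1974)). Degree 3 therefore suffices when $\theta\notin\{1,\frac12,\dots,\frac1{n-1}\}$.

Third, Jerrum, Valiant and Vazirani (1986) showed that approximate sampling and approximate counting are equivalent for self-reducible problems. Theorem 4.1 is a conditional counterpart for exact sampling and exact counting. Machines with computed rational coins appear in Sinclair (1993). Hardness results for exact sampling such as Fefferman, Foss-Feig and Gorshkov (2017) rely on probabilities that are hard even to approximate, and that route is closed at high temperature. Our proof also remains valid if the transition probabilities are computed with an oracle in PH.

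Fourth, several ingredients are borrowed. The amplification in Theorem 2.2 goes back to Toda (1991), and its use for collapsing CH follows the pattern of Green, Köbler, Regan, Schwentick and Torán (1995). Merging proportional rows and taking entrywise powers are standard in the work behind Theorem 1.5. Recovering a ratio of normalizing constants by steering a gadget toward a zero was done over the reals by Goldberg and Jerrum (2014). Section 3 does this $p$-adically for an arbitrary fixed interaction, where every actual normalizing constant is positive.

Fifth, some complexity assumption is unavoidable. If $\#\mathrm P\subseteq\mathrm{FP}$, the chain in Theorem 4.1(i) works for every language. Some computability condition is also needed, since the matrix with all rows equal to $\pi_I$ samples in one step. We make no claim about irrational weights or irrational transition probabilities.

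We end with a small instance of the test (3.2). For simplicity it uses a path in place of a ladder and drops the condition $b\equiv\mathrm{Id}$.

**Example 4.3.** Take the Ising matrix with 2 on the diagonal and 1 off it. A rung is described by $(x,y)=(B_{11},B_{12})$. Joining its terminals by an extra path of length 2 gives a graph with $Z=10x+8y$. To test the guess $x=2y$, use
$$1-\frac{10(x-2y)}{Z}=\frac{28y}{Z}.$$

| Rung | $(x,y)$ | $Z$ | $28y/Z$ | Residue modulo 7 |
|---|---|---|---|---|
| one edge | $(2,1)$ | 28 | $1$ | 1 |
| two parallel edges | $(4,1)$ | 48 | $7/12$ | 0 |
| path of length 2 | $(5,4)$ | 82 | $56/41$ | 0 |

As real numbers, the three values are of similar size. Modulo 7, they form the indicator of the correct guess. Theorem 3.4 achieves this for exponentially many candidates at once.
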